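# The Sum of Many Independent Readings Costs Half Their Entropy on the Binary Deterministic Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary linear deterministic networks whose destination needs only the sum of the sensor readings. Such a network adds bits without carries, so it is not clear whether interference helps with ordinary addition. For a single-hop network with $N$ equally strong sensors and independent readings in a fixed finite set of integers, we show that the sum can be computed with vanishing error probability using half the entropy of the readings plus $o(N)$ channel bits per sample. No code can use less than half, and zero-error codes need the whole entropy. The converse extends to arbitrary acyclic networks, for groups of nodes that receive no outside signal. The direct part extends to trees whose partial sums lie in a fixed finite subset of an abelian group. For fair bits, the majority alone costs as much as the sum, to first order. We also give bounds for readings with common bits.

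## I. Introduction

The collector of a wireless sensor network often has no use for the individual measurements and wants only their total or their average. Interference can then be an advantage. On a Gaussian multiple-access channel with a fixed SNR above 0 dB, the sum of $N$ bounded integer readings can be delivered in $O(\log N)$ channel uses per sample [3], [4].

The linear finite-field model of [2] replaces each signal by its binary expansion, and real addition by addition modulo 2. Butt, Caire and Müller [1] found the capacity region of this model with many sources and one destination, and thus the cost of collecting all the readings. They also described the readings themselves by binary expansions. Readings and signals then have the same form, except that readings add with carries and signals add without them. We ask what the carries cost: how much of the traffic in [1] can be saved if the collector wants only the sum?

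Two familiar answers are far apart. If the sum is taken modulo 2, the linear codes of Körner and Marton [5], [3] have a cost that does not grow with $N$. If the sensors send separate messages, each must spend the full entropy of its reading. Mismatch between the function and the channel is addressed by the achievability results of [6]–[8], and integer sums over wired networks are studied in [9], [10]. For a single sample and linear encoders, lower bounds of order $N$ are known for functions such as the majority [11]. For arbitrary block codes, the cut-set bound gives only the entropy of the sum, which is $O(\log N)$. We are not aware of earlier work that determines even the order of growth.

We show that, for many independent sensors in a single hop, the saving is asymptotically a factor of exactly two. In the converse, two partial sums of the channel inputs together reveal a reading, and the information they carry telescopes. Such entropy increments are standard in the study of sums [12], [13].

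In the direct part, sensors send blocks of readings without identifying themselves. The saving from discarding order is known from multiset compression [14] and random access [15], [16], and common codebooks have been used for aggregation in [17]. In our setting equal blocks cancel, so the birthday bound limits the saving. This limit turns out to meet the converse.

We restrict attention to lossless computation in acyclic networks. For networks that are not trees we obtain only a necessary condition.

## II. Review of the model and of linear source coding

The network is a directed acyclic graph with nodes $\{1,\ldots,N,d\}$. In each use, node $j$ receives

$$\mathbf y_j=\sum_{i:(i,j)\in\mathcal E}\mathbf S^{q-n_{i,j}}\mathbf x_i, \tag{1}$$

where $\mathbf x_i,\mathbf y_j\in\mathbb F_2^q$ and $\mathbf S$ is the down-shift matrix. Thus node $i$ can write on the lowest $n_{i,j}$ levels of $\mathbf y_j$. For a set of nodes $\Omega$, the matrix $\mathbf G_{\Omega,\Omega^c}$ maps the inputs in $\Omega$ to their contribution to the outputs in $\Omega^c$. By Theorem 1 of [1], the capacity region for independent messages to $d$ is

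$$\sum_{i\in\Omega}R_i\le \operatorname{rank}\mathbf G_{\Omega,\Omega^c},\qquad \forall\,\Omega\subseteq\{1,\ldots,N\}. \tag{2}$$

The single-hop network with $q=1$ and all $n_{i,d}=1$ is called the *XOR channel*. Logarithms are binary.

We use the following form of the Slepian–Wolf theorem [18]. Let $(C_t,Z_t)$ be i.i.d. pairs on a finite alphabet, where $C_t$ is a vector over a prime field. For every $R>H(C|Z)$ there are linear maps of $(C_1,\ldots,C_n)$, with at most $2^{nR}$ values, from which this sequence can be recovered with vanishing error probability given $(Z_1,\ldots,Z_n)$.

Suppose that $m$ sensors share an XOR channel, and that sensor $i$ maps each block of its readings to a binary vector $Z_i$ and to a vector $C_i$ of nonnegative integers. Let $Z=\sum_i Z_i$ modulo 2 and $C=\sum_i C_i$ over the integers. Then the sequence of values of $C$ can be delivered with any number of channel bits per block exceeding

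$$H(Z)+m\,H(C|Z). \tag{3}$$

This follows by using the idea of [5] twice. First, all sensors apply the same binary linear map to their sequences of $Z_i$ and transmit simultaneously, which delivers $Z$. Second, they apply a common linear map to their sequences of $C_i$, modulo a prime larger than every entry of $C$, and transmit the results one after another. The destination adds these modulo the prime and decodes with side information $Z$.

## III. Main result

Node $i$ observes $T$ i.i.d. samples of a reading $X_i$, which takes finitely many values in an abelian group. The main case is the group of integers. Until Section V, readings at different nodes are independent. We write $X_\Omega=\sum_{i\in\Omega}X_i$.

A code of *ratio* $\kappa$ uses the network $\lfloor\kappa T\rfloor$ times. Each input of a node is an arbitrary function of its $T$ readings and its past received signals. The sum is *computable at ratio* $\kappa$ if there are such codes with which $d$ recovers all $T$ samples of $X_1+\cdots+X_N$ with error probability $P_e\to0$ as $T\to\infty$. The network is fixed in this limit.

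The relevant entropy is that of $2X=X+X$. For integers $H(2X)=H(X)$, while for sums modulo 2 it is zero. A set of nodes is *closed* if no link enters it from outside. For example, a sensor with no incoming link forms a closed set.

**Theorem 1.** *Consider an acyclic network with independent readings, where the shifts in (1) may be replaced by arbitrary binary matrices. Let $\Omega_1,\ldots,\Omega_k\subseteq\{1,\ldots,N\}$ be disjoint closed sets with union $\Omega$. If the sum is computable at ratio $\kappa$, then*

$$\frac12\sum_{i=1}^k H(2X_{\Omega_i})\le\kappa\operatorname{rank}\mathbf G_{\Omega,\Omega^c}. \tag{4}$$

*For zero-error codes, (4) holds without the factor $1/2$.*

*Proof:* We begin with a general inequality. Let $W_1,\ldots,W_k$ be independent random variables with finitely many values. Let $Z_i$ and $A_i$ be functions of $W_i$, with values in a binary vector space and in an abelian group, respectively. For $J\subseteq[k]=\{1,\ldots,k\}$, let $Z_J$ and $A_J$ be the sums over $J$, and put $\eta=\max_J H(A_J|Z_J)$. We claim that

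$$2H(Z_{[k]})\ge\sum_{i=1}^kH(2A_i)-3k\eta. \tag{5}$$

Let $F_i=Z_1+\cdots+Z_i$ and $B_i=Z_i+\cdots+Z_k$, with $F_0=B_{k+1}=0$. The term $Z_i$ cancels when these are added, whereas $A_i$ does not:

$$F_i+B_i=Z_{[k]\setminus\{i\}},\qquad A_{\{1,\ldots,i\}}+A_{\{i,\ldots,k\}}-A_{[k]\setminus\{i\}}=2A_i.$$

Hence $(F_i,B_i)$ determines $Z_J$ for each of the three sets in the second identity, and $H(2A_i|F_i,B_i)\le3\eta$. Moreover, $F_i$ and $B_i$ are conditionally independent given $W_i$. Therefore

$$\begin{aligned}H(2A_i)-3\eta&\le I(W_i;F_i,B_i)\\&\le I(W_i;F_i)+I(W_i;B_i)\\&=H(F_i)-H(F_{i-1})+H(B_i)-H(B_{i+1}).\end{aligned}$$

Summing over $i$ gives (5). By independence we also have

$$H(A_J|Z_J)=H\big(A_{[k]}\,\big|\,Z_{[k]},(W_i)_{i\notin J}\big)\le H(A_{[k]}|Z_{[k]}), \tag{6}$$

so that $\eta=H(A_{[k]}|Z_{[k]})$.

Now fix a code. Let $W_i$ consist of all readings in $\Omega_i$, and let $A_i$ be the $T$ samples of $X_{\Omega_i}$. Let $Z_i$ be the contribution of the nodes of $\Omega_i$ to all signals received in $\Omega^c$. Since $\Omega_i$ is closed, $Z_i$ is a function of $W_i$. Also,

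$$H(Z_{[k]})\le\kappa T\operatorname{rank}\mathbf G_{\Omega,\Omega^c}.$$

By induction on time, all signals in $\Omega^c$ are determined by $Z_{[k]}$ and the readings outside $\Omega$. Those readings are independent of $(W_1,\ldots,W_k)$, so Fano's inequality gives $\eta=o(T)$. Since $H(2A_i)=TH(2X_{\Omega_i})$, (4) follows from (5).

For a zero-error code, $A_{[k]}$ is a function of $Z_{[k]}$. Take two possible values $w,w'$ of $(W_1,\ldots,W_k)$ with the same $Z_{[k]}$, and let $\Delta_j=A_j(w_j)-A_j(w_j')$. Then $\sum_j\Delta_j=0$. Exchanging $w_i$ and $w_i'$ gives two possible values that again have equal $Z_{[k]}$, because the characteristic is 2. Thus $\sum_j\Delta_j-2\Delta_i=0$, and $2\Delta_i=0$. It follows that $Z_{[k]}$ determines every $2A_i$, so $H(Z_{[k]})\ge\sum_iH(2A_i)$. ∎

In a *tree network*, every node other than $d$ has exactly one outgoing link. Let $\mathcal P(j)$ be the set of children of node $j$, and let $\bar X_i$ be the sum of the readings in the subtree rooted at $i$. In a single-hop network, $\bar X_i=X_i$.

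**Theorem 2.** *For each finite subset $\mathcal X$ of an abelian group there is a nondecreasing function $\delta(s)=o(s)$ with the following property. Consider a tree network (1) with independent readings, in which $\bar X_1,\ldots,\bar X_N$ take values in $\mathcal X$. The sum is computable at ratio $\kappa$ if*

$$\frac12\sum_{i\in\mathcal S}H(2\bar X_i)+\delta(|\mathcal S|)\le\kappa\max_{i\in\mathcal S}n_{i,j} \tag{7}$$

*for every node $j$ and every nonempty $\mathcal S\subseteq\mathcal P(j)$. The same conditions without $\delta$ are necessary.*

*Proof:* Necessity is Theorem 1 applied to the subtrees rooted at the nodes of $\mathcal S$.

For the direct part, we first show that the sum of any $k$ independent $\mathcal X$-valued readings can be computed over the XOR channel with

$$\frac12\sum_{i=1}^kH(2X_i)+\delta_0(k) \tag{8}$$

bits per sample, where $\delta_0(k)=o(k)$ depends only on $\mathcal X$. Put $a=|\mathcal X|$.

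**Step 1) Reduction to a histogram.** Let $Y_i=2X_i$. For each $y\in\{2x:x\in\mathcal X\}$, choose $\sigma(y)\in\mathcal X$ with $2\sigma(y)=y$. The elements $x-\sigma(2x)$ have order at most 2, so they generate a binary vector space of dimension at most $a$. Uncoded transmission therefore delivers $\sum_i(X_i-\sigma(Y_i))$ with $a$ bits per sample. The remaining term $\sum_i\sigma(Y_i)$ is determined by the histogram of $Y_1,\ldots,Y_k$. It suffices to deliver this histogram for each sample.

**Step 2) Groups and labels.** Fix $\epsilon\in(0,1)$. Sort the sensors into classes by the condition $h\le H(Y_i)<h+\epsilon$, where $h$ is a multiple of $\epsilon$. Let $V_i$ be a block of $b$ samples of $Y_i$. The length $b$ will be large, depending only on $\epsilon$ and $a$.

Within a class, let $\mathcal B$ be the set of blocks with empirical entropy at most $h+2\epsilon$, and let

$$\mathcal B_i=\{v\in\mathcal B:\ \mathbb P(V_i=v)\le2^{-b(h-\epsilon)}\}.$$

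For large $b$, counting types gives $|\mathcal B|\le M:=2^{b(h+3\epsilon)}$, and Chebyshev's inequality gives $\mathbb P(V_i\notin\mathcal B_i)\le\epsilon$. The latter bound is uniform over source distributions. Indeed, on a fixed alphabet entropy is uniformly continuous and self-information has bounded variance.

Divide the class into groups of size

$$m=\big\lceil2^{b(h-2\epsilon)/2}\big\rceil,$$

leaving fewer than $m$ sensors over. Different groups use different channel slots. Within a group, sensor $i$ takes the anonymous label $(0,V_i)$ if $V_i\in\mathcal B_i$, and the signed label $(i,V_i)$ otherwise.

Let $Z_i$ be the binary unit vector indexed by this label. Let $C_i$ list the indicator vectors of the $b$ symbols of $V_i$. Then $C=\sum_i C_i$ consists of the $b$ histograms of the group, and we can apply (3).

**Step 3) The rate of a group.** The anonymous coordinates of $Z=\sum_iZ_i$ describe a subset of $\mathcal B$ with at most $m$ elements. Since $m\le M$ for large $b$, there are at most $(eM/m)^m$ such subsets. The signed coordinates belonging to one sensor have entropy at most $1+\epsilon b\log a$. Hence

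$$H(Z)\le m\big[b(h/2+4\epsilon)+\log e+1+\epsilon b\log a\big].$$

Two given sensors have the same label with probability at most $2^{-b(h-\epsilon)}$. Since $\binom m2\le(m-1)^2\le2^{b(h-2\epsilon)}$, all labels are distinct except with probability at most $2^{-b\epsilon}$. They are distinct exactly when $Z$ has weight $m$, and in that case $Z$ lists them and determines $C$. Therefore, for large $b$,

$$H(C|Z)\le2^{-b\epsilon}\,ab\log(m+1)\le1.$$

Taking also $b\ge4/\epsilon$, we see from (3) that $h/2+(5+\log a)\epsilon$ bits per sensor and per sample suffice.

The leftover sensors send their readings uncoded in separate slots. Their number is bounded in terms of $\epsilon$ and $a$. The total rate is thus at most

$$\frac12\sum_iH(Y_i)+(5+\log a)\epsilon k+D_\epsilon,$$

where $D_\epsilon$ depends only on $\epsilon$ and $a$. This proves (8) with

$$\delta_0(k)=1+\inf_\epsilon\{(5+\log a)\epsilon k+D_\epsilon\}=o(k).$$

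**Step 4) Unequal links.** Number the children of $j$ so that $n_{1,j}\le n_{2,j}\le\cdots$. Their subtree sums are independent. Split the children into consecutive batches of sizes $1,2,3,\ldots$, the last possibly shorter. Batch $l$ starts at child $s_l=1+l(l-1)/2$. Let $r_l$ be its rate (8) for the readings $\bar X_i$.

Assign disjoint output slots to the batches in order, filling all time slots of a level before moving to the level above. Batch $l$ sees an XOR channel if its slots lie in the lowest $n_{s_l,j}$ levels. Define

$$\delta(s)=1+\lambda\Big(\log a+\max_{k\le\lambda}\delta_0(k)\Big),\qquad\lambda=\lceil\sqrt{2s}\,\rceil+1.$$

This function is nondecreasing and is $o(s)$. Since $l\le\sqrt{2s_l}+1$, condition (7) for $\mathcal S=\{1,\ldots,s_l\}$ gives

$$r_1+\cdots+r_l\le\frac12\sum_{i\le s_l}H(2\bar X_i)+\delta(s_l)-1\le\kappa n_{s_l,j}-1.$$

The assignment is therefore feasible, with one bit per sample to spare. Node $j$ adds the batch sums and its own reading, if it has one.

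**Step 5) Several hops.** Let $D$ be the depth of the tree. Divide the samples into $K$ segments and the network uses into $K+D$ phases. A node at distance $t$ from $d$ transmits segment $u$ in phase $u+D-t$, after it has received that segment from its children. For large fixed $K$, the spare bit covers the extra phases and all rounding. The number of decoding operations does not depend on $T$, so $P_e\to0$. ∎

In particular, consider a single hop with all $n_{i,d}=q$ and i.i.d. integer readings distributed as $X$. The infimum $\kappa^*$ of the ratios at which the sum is computable satisfies

$$q\kappa^*=\tfrac12NH(X)+o(N). \tag{9}$$

By (2), collecting the readings takes $q\kappa=NH(X)$. For a finite group, such as the integers modulo $2^L$, we can take $\mathcal X$ to be the whole group, and one function $\delta$ serves all trees.

## IV. A specific example: fair bits

Here the readings are independent fair bits, added as integers. The network is the XOR channel, except in Case 5.

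**Case 1) Linear encoders.** An $\mathbb F_2$-linear code with fewer than $NT$ channel uses has a nonzero kernel vector $v$, so the data $x$ and $x\oplus v$ give the same output. Consider a sample in which $v$ flips some bits. The two sums agree there only if exactly half of the flipped bits are ones, which has probability at most $1/2$. Hence $P_e\ge1/4$. Binary linear codes therefore save nothing.

**Case 2) Two sensors.** Take blocks $V_1,V_2$ of four samples and make every label anonymous. With probability $15/16$ the blocks differ, and $Z$ reveals them up to order. Otherwise $Z=0$ and the common block remains uniform. Thus

$$H(Z)=8-\frac{15}{16}-\frac4{16}=\frac{109}{16},\qquad H(C|Z)=\frac14.$$

By (3), $\kappa^*\le117/64<1.83$. Interference already helps for $N=2$.

**Case 3) Many sensors.** Use one group, anonymous labels and $b=\lceil\log(N^2\log^2N)\rceil$. As in Step 3,

$$H(Z)\le N\log(e2^b/N),\qquad H(C|Z)\le N^22^{-b}\,b\log(N+1)=O(1).$$

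Together with Theorem 1, this gives

$$\frac N2\le\kappa^*\le\frac N2+O\!\left(\frac{N\log\log N}{\log N}\right).$$

Each sensor saves about $\log N$ bits per block by remaining anonymous, and a block must hold about $2\log N$ bits to avoid cancellations.

**Case 4) Majority.** Let $N$ be odd, and suppose that $d$ wants only the majority of each sample, again with vanishing block error probability. We show that the optimal ratio is still $N/2+o(N)$. The upper bound follows from Case 3.

For the lower bound, put $c=\lceil N^{2/3}\rceil$ and $k=N-c$. Let $A_i$ and $Z_i$ be the readings and the codeword of sensor $i$, and fix $J\subseteq[k]$. Given $Z_J$, simulate the sensors outside $J$ independently $r$ times, and run the decoder on each resulting channel output. All runs are correct except with probability at most $rP_e$.

Fix a sample $t$. Every count in $\{0,\ldots,N-|J|\}$ occurs there in some simulation, except with probability at most $(N+1)(1-2^{-N})^r$. By Hoeffding's inequality, $(N+1)/2-A_{J,t}$ belongs to this range except with probability at most

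$$\beta_N=2\exp\big(-(c-1)^2/(2N)\big).$$

Outside these three exceptional events, $(N+1)/2-A_{J,t}$ equals the smallest simulated count that produces majority 1.

Apply Fano's inequality to each sample, and let $T\to\infty$ and then $r\to\infty$. With $h_2$ the binary entropy function and $N$ large, we obtain

$$\limsup_{T\to\infty}\frac{\eta}{T}\le h_2(\beta_N)+\beta_N\log(N+1)=o(1).$$

Since $H(Z_{[k]})\le\kappa T$, inequality (5) yields $2\kappa\ge k(1-o(1))=N-o(N)$.

**Case 5) Other prime fields.** Passing from binary to $p$-ary expansions leaves the form of (2) unchanged, but it changes the cost of the sum. Let the channel add one symbol of $\mathbb F_p$ per use. Then, for an absolute constant $c_0$,

$$\frac N{p^2}\le\kappa^*\log p\le c_0\,\frac{N\log^2p}{p^2}, \tag{10}$$

where the upper bound assumes $N\ge p^2$.

For the lower bound, (6) and Fano's inequality again give $H(A_J|Z_J)=o(T)$ for all $J$. Let $\alpha_j$ be the average of $I(A_i;Z_{J\cup\{i\}})$ over all $J$ of size $j-1$ and all $i\notin J$. These numbers sum to $H(Z_{[N]})$, and they are nonincreasing by data processing.

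Take $j=\lceil N/p\rceil$ and disjoint sets $J_1,\ldots,J_p$ of size $j-1$ that avoid $i$. The $p$ variables $Z_{J_l\cup\{i\}}$ are conditionally independent given $A_i$, and their sum is $Z_{J_1\cup\cdots\cup J_p}$. Since

$$pA_i=\sum_{l=1}^p A_{J_l\cup\{i\}}-A_{J_1\cup\cdots\cup J_p},$$

they leave only $o(T)$ bits of uncertainty about $A_i$. Averaging over the choices gives $p\alpha_j\ge T-o(T)$. Hence $H(Z_{[N]})\ge j\alpha_j\ge NT/p^2-o(T)$.

For the upper bound, use $\lceil N/m\rceil$ groups of at most $m=\lceil p^2/(8\ln p)\rceil$ sensors. Each group sends its bits uncoded in one channel use. Its sum differs from its mean by less than $p/2$ except with probability at most $2\exp(-p^2/(2m))=O(p^{-3})$. The entropy of the sum given its residue is therefore $O(p^{-3}\log p)$. The second stage of the scheme in (3) removes this uncertainty with $O(1)$ further bits per group, which proves (10).

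## V. Computability for correlated sources

We now take the common-bit source model used in [1]. There are $n_0$ independent fair bits $V_1,\ldots,V_{n_0}$, each seen by at least one sensor. Sensor $i$ sees those with indices in a set $\mathcal U_i$. Its reading $X_i$ is the integer having these bits as binary digits, in a fixed order.

By Theorem 2 of [1], collecting all readings over the XOR channel takes $n_0$ uses per sample. Let $n_1$ be the number of bits seen by exactly one sensor.

**Theorem 3.** *For common-bit readings with at most $L$ digits each, the optimal ratio for computing the sum over the XOR channel satisfies*

$$\frac{n_1}2\le\kappa^*\le\frac{n_0}2+o(N),$$

*where the term $o(N)$ depends only on $L$ and $N$.*

*Proof:* Given a code, fix values of all shared bits over the whole block for which the conditional error probability is at most $P_e$. The sensors' blocks of readings are then independent, with total entropy $Tn_1$. Inequality (5), together with (6) and Fano's inequality, gives the lower bound.

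For the direct part, write the sum as $\sum_\ell w_\ell V_\ell$ with integer weights, and fix an integer $K$. At most $NL/K$ bits are seen by more than $K$ sensors. Each of these is sent uncoded by one of its observers.

Every other bit has $w_\ell\le K2^L$. Assign it to one observer, and let $X_i'$ be the sum of the terms $w_\ell V_\ell$ assigned to sensor $i$. The $X_i'$ are independent, lie in $\{0,\ldots,LK2^L\}$, and have total entropy at most $n_0$. By (8),

$$\kappa^*\le\frac{n_0}2+\frac{NL}K+\delta_0(N),$$

where the function $\delta_0$ depends only on $K$ and $L$. Taking the infimum over $K$ completes the proof. ∎

The bounds agree to within $o(N)$ whenever only $o(N)$ bits are shared. This includes the quantization example of [1] with many sensors. If all readings have the same $m$ most significant bits and $L-m$ private bits, then $\kappa^*=N(L-m)/2+o(N)$.

## VI. Conclusions

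On the binary deterministic multiple-access channel, the integer sum of many independent bounded readings costs asymptotically half as much as the readings themselves. The saving disappears if zero error is required and, for fair bits, if the encoders are binary linear maps. The cost remains linear in the number of sensors, while it is at most logarithmic on the Gaussian channel above 0 dB. The binary model therefore greatly understates what interference can do for aggregation.

We have not determined the exact cost for any fixed $N\ge2$ with fair bits, the exact constant for odd $p$, or the cost when a positive fraction of the source bits are shared. Matching conditions for networks with broadcast links also remain open.
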